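\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}

\begin{document}
\pagestyle{plain}

\title{A short proof of the strong law for the normed delay
of sequential kernel detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A kernel control chart reacts to a gradual change in the mean after a delay
proportional to its bandwidth. A theorem of Steland identifies the almost sure
limit of this proportion for strongly mixing errors. We give a short proof.
Summation by parts separates the kernel from the noise, after which a fourth
moment bound for plain partial sums yields both almost sure and complete
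convergence. No blocking, decoupling or large deviation estimate is used, and
eight moments suffice instead of an exponential moment. The original argument
tacitly requires that the limiting curve of the chart cross the threshold
rather than merely touch it. We state this condition and prove that it is
necessary. Examples of both cases are given.
\end{abstract}

\maketitle

\section*{Introduction}

How long does a monitoring procedure need to notice that the mean of a time
series has moved? The question arises in quality control, in the surveillance
of financial data and in the study of biological reactions. In these fields
changes often build up slowly, and successive observations are seldom
independent.

A model with both features is
$$
  Y_{nh} = m_0([n-q]/h) + \epsilon_n, \qquad n \in \N,
$$
where $q$ is the change-point, the function $m_0$ vanishes on the negative
half-line, and $\{\epsilon_n\}$ is stationary noise. A kernel control chart
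smooths the past data with bandwidth $h$ and stops when the result exceeds a
threshold $c$. Its delay, divided by $h$, is the normed delay $\rho_h$.

The theory of quick detection goes back to Page (1954) and Lorden (1971), among
others. Brodsky and Darkhovsky (1993) found the limit of $\rho_h$, as
$h \to \infty$, for kernel charts and an abrupt shift. The result that concerns
us is Theorem~2.2 of Steland (2005a), which treats general $m_0$ and strongly
mixing errors. It asserts that $\rho_h$ converges almost surely to the first
point $\rho_0$ where the smoothed drift reaches $c$. Kernels are optimized with
respect to this limit in that paper and in Steland (2003). Weak limits are
studied in Steland (2004), and random walk errors in Steland (2005b).

The only proof of the theorem known to us is the original one. It rests on a
large deviation theorem for kernel-weighted sums, obtained by splitting the sum
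into sparse subsums, decoupling these by the Volkonskii--Rozanov inequality,
and optimizing a Chernoff bound. The resulting estimates are then added over
all possible alarm times.

We avoid probability estimates for weighted sums altogether. On every sample
path, the noise in the chart is bounded by a constant times
$h^{-1}\max_{k \le Th} |\epsilon_1 + \dots + \epsilon_k|$, simultaneously at all
times up to $Th$. So it is enough to show that this maximum is $o(h)$, and we do
that directly in a few lines. Beyond the inequalities of H\"older and Markov,
the one result we quote is the standard bound for the covariance of two random
variables under strong mixing.

The individual devices are classical. Integration by parts was used by Nadaraya
(1965) to prove uniform consistency of kernel estimators, and it occurs in
Steland (2012) in the proof of a weak limit theorem for sequential
cross-validation. Our fourth moment computation follows Billingsley (1995,
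Section~27). The passage to the maximum is a discrete form of the Sobolev-type
bound $\sup f^4 \le 4\int |f|^3|f'|$ for $f(0)=0$. Deducing convergence of first
passage times from uniform convergence is standard as well, see Whitt (2002,
Chapter~13). Our contribution is to show that these steps prove the whole
theorem.

One correction to the statement is unavoidable. In bounding
$P(\rho_h > \rho_0 + \varepsilon)$, the original proof needs the smoothed drift
to be strictly above $c$ at $\rho_0+\varepsilon$. This does not follow from the
definition of $\rho_0$, and the theorem is false as printed if the smoothed
drift only touches the threshold. We therefore state the crossing condition
explicitly. It excludes at most countably many thresholds, and for each
excluded threshold the printed assertion fails, already for independent
Gaussian errors. Thus we prove the theorem for every kernel, drift and
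threshold for which it is true.

Section~\ref{defs} fixes the notation and the assumptions.
Section~\ref{Asymptotics} contains the complete proof of the limit theorem.
Section~\ref{Crossing} shows that the crossing condition is necessary, and
Section~\ref{Examples} gives examples.

\section{The kernel detection rule and assumptions}
\label{defs}

Let $K$ be a symmetric probability density with Lipschitz constant $L$. Let
$m_0$ vanish on $(-\infty,0)$ and be piecewise Lipschitz, i.e., each bounded
interval is divided by finitely many break points into open intervals on which
$m_0$ is Lipschitz. Steland (2005a) also asks that $m_0(0)=0$ and that $m_0$ not
change sign; we need neither. Fix $q \in \N$ and $c>0$. For real $h>0$ put
$m_{ih} = m_0([i-q]/h)$ and $Y_{ih} = m_{ih} + \epsilon_i$. The control statistic
is
$$
  \widehat{m}_{nh} = \frac1h \sum_{i=1}^n K([n-i]/h)\, Y_{ih},
$$
and, with $\inf\emptyset = \infty$, the stopping time and the normed delay are
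$$
  N_h = \inf\{ n \in \N : |\widehat{m}_{nh}| > c \}, \qquad
  \rho_h = \max\{N_h - q, 0\}/h .
$$

The errors are centered and strictly stationary. For $r \ge 0$ let $\alpha(r)$
be the supremum of $|P(A \cap B) - P(A)P(B)|$ over all $j$, all
$A \in \sigma(\epsilon_i : i \le j)$ and all
$B \in \sigma(\epsilon_i : i \ge j+r)$. We assume
\begin{equation}
\label{A}
  E \epsilon_1^8 < \infty \qquad \text{and} \qquad
  \sum_r r^4 \alpha(r) < \infty .
\end{equation}
The mixing condition is that of Steland (2005a), and the moment condition is
weaker than the exponential moment required there. We use the covariance
inequality of Davydov (1968), see also Hall and Heyde (1980, Corollary~A.2): if
$U$ is a function of $\{\epsilon_i : i \le j\}$, $V$ is a function of
$\{\epsilon_i : i \ge j+r\}$, and $u,v>1$ satisfy $1/u+1/v<1$, then
\begin{equation}
\label{Cov}
  |\operatorname{Cov}(U,V)| \le 12\, \alpha(r)^{1-1/u-1/v}\, \|U\|_u \|V\|_v .
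\end{equation}

The smoothed drift
$$
  \Psi(\rho) = \int_0^\rho K(\rho-s)\, m_0(s)\, ds, \qquad \rho \ge 0,
$$
is continuous with $\Psi(0)=0$. Define
$$
  \rho_0 = \inf\{\rho>0 : |\Psi(\rho)| = c\}, \qquad
  \rho_1 = \inf\{\rho>0 : |\Psi(\rho)| > c\}.
$$
Then $0<\rho_0 \le \rho_1 \le \infty$, and $|\Psi|<c$ on $[0,\rho_0)$. For
$m_0 \ge 0$ the number $\rho_0$ is Steland's limit; the absolute value takes care
of drifts of the other sign. The {\em crossing condition} is
$\rho_0 = \rho_1 < \infty$. It holds, for instance, if $|\Psi|$ is strictly
increasing near $\rho_0$.

\section{Limit theory for the normed delay}
\label{Asymptotics}

Write $S_0=0$, $S_k = \epsilon_1 + \dots + \epsilon_k$ and
$M_t = \max_{0 \le k \le t} |S_k|$ for real $t \ge 0$. We need one probabilistic
estimate, which does not involve the kernel, and one deterministic estimate.

\begin{lemma}
\label{Moment}
Under (\ref{A}) we have $E M_n^4 = O(n^{5/2})$, and $M_n/n \to 0$ almost surely.
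\end{lemma}

\begin{proof}
Let $i \le j \le k \le l \le n$ and $r = \max\{j-i,\, l-k\}$. As the errors are
centered, $E\epsilon_i\epsilon_j\epsilon_k\epsilon_l$ is the covariance of either
outer factor with the product of the other three. So (\ref{Cov}), with exponents
$8$ and $8/3$, bounds its modulus by $12\|\epsilon_1\|_8^4\,\alpha(r)^{1/2}$. A
quadruple is determined by $i$, $l$ and the two outer gaps, so at most
$(2r+1)n^2$ quadruples share a given $r$. Hence
$$
  E S_n^4 \le 4! \cdot 12\, \|\epsilon_1\|_8^4\; n^2
  \sum_{r \ge 0} (2r+1)\,\alpha(r)^{1/2} = O(n^2),
$$
the series being finite since $2r\alpha(r)^{1/2} \le r^4\alpha(r) + r^{-2}$.

By convexity, $S_k^4 - S_{k-1}^4 \le 4 S_k^3 \epsilon_k$. Summing and applying
H\"older's inequality gives
$$
  E M_n^4 \le 4 \sum_{k=1}^n E |S_k|^3 |\epsilon_k|
  \le 4 \|\epsilon_1\|_4 \sum_{k=1}^n (E S_k^4)^{3/4} = O(n^{5/2}).
$$
Thus $\sum_n (M_n/n)^4$ has finite expectation, and its terms tend to $0$
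almost surely.
\end{proof}

\begin{lemma}
\label{Path}
For each $T>0$ there is a non-random constant $C_T>0$ such that, for all $h>0$
and $1 \le n \le Th$,
$$
  |\widehat{m}_{nh} - \Psi(n/h)| \le D_h(T) := C_T\,(1 + M_{Th})/h .
$$
\end{lemma}

\begin{proof}
Put $w_i = K([n-i]/h)$, so that $|w_i - w_{i+1}| \le L/h$. Summation by parts
gives
\begin{equation}
\label{Noise}
  \biggl| \frac1h \sum_{i=1}^n w_i \epsilon_i \biggr|
  = \frac1h \biggl| w_n S_n + \sum_{i=1}^{n-1} (w_i - w_{i+1}) S_i \biggr|
  \le (K(0) + LT)\, \frac{M_{Th}}{h}.
\end{equation}
What remains is the error of a Riemann sum,
\begin{equation}
\label{Drift}
  \frac1h \sum_{i=1}^n w_i m_{ih} - \Psi(n/h)
  = \sum_{i=1}^n \int_{(i-1)/h}^{i/h}
    \bigl[ w_i m_{ih} - K(n/h - s)\, m_0(s) \bigr]\, ds .
\end{equation}
By the Lipschitz conditions the $i$-th integrand is $O(1/h)$, unless
$[(i-q)/h,\, i/h]$ contains a break point of $m_0$. That happens for at most
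$q+1$ indices per break point, and then the integrand is $O(1)$. So
(\ref{Drift}) is $O(1/h)$, uniformly in $n \le Th$.
\end{proof}

The strong law for the normed delay is part (ii) of the following theorem.

\begin{theorem}
\label{Main}
Assume (\ref{A}), and let $h \to \infty$ through the real numbers.
\begin{itemize}
\item[(i)] Almost surely,
  $\rho_0 \le \liminf \rho_h \le \limsup \rho_h \le \rho_1$.
\item[(ii)] Under the crossing condition,
  $$
    \rho_h \stackrel{a.s.}{\to} \rho_0
    \qquad \text{and} \qquad
    P(|\rho_h - \rho_0| > \delta) = O(h^{-3/2})
    \quad \text{for each $\delta>0$.}
  $$
\end{itemize}
\end{theorem}

\begin{remark}
The rate in (ii) yields the complete convergence noted in Steland (2005a,
Remark~2.2), along the integers or along any set $\calH$ of bandwidths with
$\sum_{h \in \calH} h^{-3/2} < \infty$. The almost sure assertions need no
restriction on the bandwidths.
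\end{remark}

\begin{proof}
By Lemma~\ref{Moment}, almost surely $D_h(T) \to 0$ for all $T$. By the same
lemma and Markov's inequality, $P(D_h(T) > \eta) = O(h^{-3/2})$ for all
$T,\eta>0$.

Let $0<a<\rho_0$ and $\eta_a = c - \max_{[0,a]} |\Psi| > 0$. By
Lemma~\ref{Path},
\begin{equation}
\label{Lower}
  D_h(a) \le \eta_a \quad \Longrightarrow \quad N_h > ah .
\end{equation}
Let $b$ be any point with $\eta_b = (|\Psi(b)| - c)/2 > 0$. For large $h$,
continuity gives $|\Psi(\lfloor bh \rfloor/h)| > c + \eta_b$, so by
Lemma~\ref{Path},
\begin{equation}
\label{Upper}
  D_h(b) \le \eta_b \quad \Longrightarrow \quad N_h \le bh .
\end{equation}
Since $(N_h-q)/h \le \rho_h \le N_h/h$, assertion (i) follows on taking the
supremum over $a$ and the infimum over $b$. Under the crossing condition, $a$
and $b$ can be chosen within $\delta/2$ of $\rho_0$. Then, for large $h$,
$$
  P(|\rho_h-\rho_0|>\delta) \le P(D_h(a)>\eta_a) + P(D_h(b)>\eta_b)
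  = O(h^{-3/2}),
$$
which together with (i) proves (ii).
\end{proof}

The same proof covers two further situations.

\begin{remark}
For the one-sided rule, which stops when $\widehat{m}_{nh}>c$, replace $|\Psi|$
by $\Psi$ throughout. Further, the almost sure assertions use (\ref{A}) only
through $M_n/n \to 0$, which is equivalent to $S_n/n \to 0$. They therefore hold
for all errors obeying the strong law of large numbers. By Birkhoff's theorem
this includes every centered, integrable, stationary and ergodic sequence.
\end{remark}

\section{Necessity of the crossing condition}
\label{Crossing}

This section is not part of the proof of Theorem~\ref{Main}. It shows that the
crossing condition discards no case in which the original assertion holds.

Failure of the condition is rare. Fix $K$ and $m_0$, and regard $\rho_0$ and
$\rho_1$ as functions of the threshold. If $c<c'$, then
$\rho_1(c) \le \rho_0(c')$. The open intervals $(\rho_0(c),\rho_1(c))$ are
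therefore disjoint, and at most countably many are non-empty. For those
thresholds a standard change of measure gives the following result.

\begin{theorem}
\label{Necessary}
Let the errors be independent and standard normal, and suppose
$\rho_0<T<\rho_1$. Then
$$
  \liminf_{h \to \infty} P(N_h > Th) > 0 .
$$
In particular, $\rho_h$ does not converge to $\rho_0$ in probability along any
sequence $h \to \infty$.
\end{theorem}

\begin{remark}
These errors satisfy all assumptions of Steland (2005a). That paper formally
admits $c=0$ too, but the assertion fails there as well. Indeed, $c=0$ and
$\rho_0>0$ mean that $\Psi \ne 0$ on $(0,\rho_0)$. Then (\ref{Upper}) applies to
arbitrarily small $b$ and gives $\rho_h \to 0$.
\end{remark}

\begin{proof}
Put $\lambda = C_T(1+\sqrt{2T})/c$ and $\theta = \lambda/\sqrt{h}$, where
$h \ge \max\{1,\lambda^2\}$. Let $\widehat{m}'_{nh}$ be the control statistic of
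the damped data $Y'_{ih} = (1-\theta)m_{ih} + \epsilon_i$. Damping leaves
(\ref{Noise}) unchanged and multiplies (\ref{Drift}) by $1-\theta$. Since
$|\Psi| \le c$ on $[0,T]$, we get
$$
  |\widehat{m}'_{nh}| \le (1-\theta)c + D_h(T), \qquad n \le Th .
$$
By Kolmogorov's inequality, $M_{Th} \le \sqrt{2Th}$ with probability at least
$1/2$. On that event $D_h(T) \le \theta c$, so the damped data give no signal up
to time $Th$.

Let $P_h$ and $Q_h$ be the laws of $(Y_{ih})_{i \le Th}$ and
$(Y'_{ih})_{i \le Th}$, and let $B$ be the set of data vectors giving no signal.
Both laws are Gaussian with identity covariance, so the Cauchy--Schwarz
inequality yields
$$
  \frac14 \le Q_h(B)^2
  \le P_h(B) \int \Bigl( \frac{dQ_h}{dP_h} \Bigr)^2 dP_h
  = P(N_h > Th)\, \exp\Bigl( \theta^2 \sum_{i \le Th} m_{ih}^2 \Bigr).
$$
The exponent is at most $\lambda^2\, T \sup_{[0,T]} m_0^2$, which does not depend
on $h$.
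\end{proof}

\section{Examples}
\label{Examples}

In the first example crossing is automatic. The second is a counterexample to
the uncorrected statement which can be checked by hand.

\begin{example}
Let $K>0$ everywhere, as for the Gaussian and Laplace kernels, let $m_0 \ge 0$
be non-decreasing, and suppose $\rho_0<\infty$. Then $m_0(\rho_0)>0$, and for
$\delta>0$
$$
  \Psi(\rho_0+\delta) - \Psi(\rho_0)
  = \int_0^\infty K(u)\,[\,m_0(\rho_0+\delta-u) - m_0(\rho_0-u)\,]\, du .
$$
The bracket is non-negative, and its integral over $u \ge 0$ equals
$\int_{\rho_0}^{\rho_0+\delta} m_0(s)\,ds > 0$. Hence $\Psi(\rho_0+\delta)>c$, and
Theorem~\ref{Main}~(ii) applies.
\end{example}

\begin{example}
Take $c=1/2$,
$$
  K(z) = \tfrac12 \max\bigl\{ 1 - \bigl| |z|-1 \bigr|,\, 0 \bigr\},
  \qquad m_0(s) = \min\{s,1\} \quad (s \ge 0).
$$
Then $\Psi<1/2$ on $[0,3)$ and $\Psi=1/2$ on $[3,\infty)$, so $\rho_0=3$ and
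$\rho_1=\infty$. If the errors vanish and $h$ is an integer, then
$$
  0 \le \widehat{m}_{nh} \le \frac1h \sum_{j=0}^{2h} K(j/h) = \frac12
$$
for all $n$. The chart never stops, although $\rho_0=3$. By
Theorem~\ref{Necessary}, convergence to $\rho_0$ also fails for independent
standard normal errors.
\end{example}

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Billingsley, P. (1995). {\em Probability and Measure}, 3rd ed. Wiley, New York.

Brodsky, B.E. and Darkhovsky, B.S. (1993). {\em Nonparametric Methods in
Change-Point Problems}. Kluwer, Dordrecht.

Davydov, Yu.A. (1968). Convergence of distributions generated by stationary
stochastic processes. {\em Theory Probab. Appl.} 13, 691--696.

Hall, P. and Heyde, C.C. (1980). {\em Martingale Limit Theory and Its
Application}. Academic Press, New York.

Lorden, G. (1971). Procedures for reacting to a change in distribution.
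{\em Ann. Math. Statist.} 42, 1897--1908.

Nadaraya, E.A. (1965). On non-parametric estimates of density functions and
regression curves. {\em Theory Probab. Appl.} 10, 186--190.

Page, E.S. (1954). Continuous inspection schemes. {\em Biometrika} 41, 100--115.

Steland, A. (2003). NP-optimal kernels for nonparametric sequential detection
rules. {\em Economic Quality Control} 18, 149--163.

Steland, A. (2004). Sequential control of time series by functionals of
kernel-weighted empirical processes under local alternatives. {\em Metrika} 60,
229--249.

Steland, A. (2005a). Optimal sequential kernel detection for dependent
processes. {\em J. Statist. Plann. Inference} 132, 131--147. Numbering as in
arXiv:1001.1830.

Steland, A. (2005b). Random walks with drift -- a sequential approach.
{\em J. Time Ser. Anal.} 26, 917--942. arXiv:1001.1828.

Steland, A. (2012). Sequential cross-validated bandwidth selection under
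dependence and Anscombe-type extensions to random time horizons.
arXiv:1205.6741.

Whitt, W. (2002). {\em Stochastic-Process Limits}. Springer, New York.

\endgroup

\end{document}
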